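# Prescribing the whole spectrum through $q$ main diagonal blocks, with a norm bound independent of the block sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a complex matrix with $q$ square blocks on its main diagonal, and suppose that only these blocks may be changed. We show that all eigenvalues of $K$ can be prescribed, with multiplicities, by a perturbation of spectral norm at most a constant times $\|K\|+\rho$. Here $\rho$ is the largest modulus of a prescribed eigenvalue. The constant, which is not explicit, depends only on $q$, whereas the classical bound for Friedland's theorem grows with the order of $K$. The smallest norm of a matrix with prescribed off-diagonal blocks and prescribed spectrum is also determined, up to a factor depending only on $q$.

For real data the perturbation can be taken real in two cases: when at most one block has odd order, and when all blocks have order at least $4q(3q+1)$ and there are at least as many real prescribed eigenvalues as blocks of odd order. Finally, if one further block of unrestricted order is kept fixed, then the number of distinct eigenvalues outside its spectrum that can always be prescribed over $\mathbb C$ drops to the order of the largest free block.

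## 1. Introduction

Let $K\in\mathbb C^{d\times d}$ and a list of complex numbers be given. How small can a perturbation be that turns these numbers into eigenvalues? In the spectral norm, Malyshev [13] answered this for a double eigenvalue and Lippert [12] for two eigenvalues. See [14] for a recent survey. Gracia and Velasco [9] treated a double eigenvalue when only the southeast block may change.

Eslahchi and Kokabifar [6] considered a matrix with main diagonal blocks $A_{11},\dots,A_{qq}$ of orders $d_1,\dots,d_q$, and prescribed $k\le d_i$ eigenvalues by perturbing one chosen block $A_{ii}$. They gave a singular value lower bound, and a perturbation that attains it under simplicity and rank assumptions. Since $d_1+\dots+d_q=d$, their setting suggests a further question. Can the blocks together carry the whole spectrum, and at what cost?

Over $\mathbb C$, existence is settled by Friedland's theorem [7]: any spectrum can be obtained by changing the diagonal entries alone. Alexander [1] reproved this by topological degree. Other spaces of perturbations were studied in [3, 11], and isospectral diagonal perturbations in [4]. In control theory the block problem is a case of decentralized pole placement [5, 16]. These works concern the existence and the number of solutions.

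For the size of a solution there is a classical continuity argument. If $X$ is diagonal, then each connected component of the union of the discs $|z-x_{ii}|\le\|B\|$ contains an eigenvalue of $B+X$. Hence
$$\|X\|\le\rho+(2d-1)\|B\|,\tag{1}$$
where $\rho$ is the spectral radius of $B+X$. For three or more blocks we know of no earlier bound that is independent of $d$.

To fix notation, let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and write $\mathbb F^d=H_1\oplus\dots\oplus H_q$ with $\dim H_i=d_i$. "Block diagonal" refers to this decomposition. Let $B$ be obtained from $K$ by replacing its main diagonal blocks by zero. We write $\|\cdot\|$ for the spectral norm, $\chi(M)=\det(zI-M)$, and $\rho(f)$ for the largest modulus of a zero of $f$.

This paper proves that for every monic complex polynomial $f$ of degree $d$ there is a block diagonal complex matrix $X$ with
$$\chi(B+X)=f,\qquad \|X\|\le c_q\big(\|B\|+\rho(f)\big),\tag{2}$$
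where $c_q$ depends only on the number of blocks. No genericity or separation of eigenvalues is assumed. The result also holds over $\mathbb R$ under the conditions on parity and size in Theorem 3.1. The proof gives no useful numerical value of $c_q$, so (2) improves on (1) when $q$ is fixed and $d$ is large.

We begin with lower bounds and with two blocks of equal order, where a direct construction is available. Section 3 treats $q$ blocks. Section 4 shows that the restriction $k\le d_i$ of [6] returns, for the largest free block, once a block is kept fixed. Section 5 gives an application and an example.

## 2. Two main diagonal blocks providing the whole spectrum

### 2.1. Lower bounds

The following bounds hold for every $q$.

**Lemma 2.1.** *Let $X$ be block diagonal, and let $f=\chi(B+X)$ have zeros $\lambda_1,\dots,\lambda_d$. Then*
$$\|B+X\|\ge\tfrac13\big(\|B\|+\rho(f)\big),\qquad d\,\|X\|^2\ge\Big|\sum_i\lambda_i^2-\operatorname{tr}B^2\Big|.$$

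*Proof.* Taking the block diagonal part does not increase the norm, so $\|B\|\le2\|B+X\|$. Also $\rho(f)\le\|B+X\|$. For the second bound, $\operatorname{tr}BX=0$ gives $\sum\lambda_i^2=\operatorname{tr}B^2+\operatorname{tr}X^2$. ∎

If $B^2=\|B\|^2I$ and $f=(z-\mathrm i\rho)^d$, then $\|X\|^2\ge\|B\|^2+\rho^2$. So both terms in (2) are needed, however large the blocks are.

### 2.2. Construction of the two blocks

**Lemma 2.2.** *If $\mathbb F=\mathbb C$, $q=2$ and $d_1=d_2$, then (2) holds with constant $1$.*

*Proof.* By the periodic Schur decomposition [2], there are orthonormal bases of $H_1$ and $H_2$ in which $B_{12}$ and $B_{21}$ are both upper triangular. Let $b_i$ and $b_i'$ be their diagonal entries, and take $X=\operatorname{diag}(x_i)\oplus\operatorname{diag}(y_i)$ in these bases. Then
$$\chi(B+X)=\prod_i\big((z-x_i)(z-y_i)-b_ib_i'\big).$$
Let $x_i,y_i$ be the zeros of $(z-\lambda_{2i-1})(z-\lambda_{2i})+b_ib_i'$. Each lies within $\|B\|$ of $\lambda_{2i-1}$ or $\lambda_{2i}$. ∎

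For three blocks, such a triangular form would require a common eigenvector of $B_{12}B_{21}$ and $B_{13}B_{31}$. A different method is therefore needed.

## 3. $q$ main diagonal blocks

**Theorem 3.1.** *For every $q$ there is a constant $c_q$ with the following property. Let $B\in\mathbb F^{d\times d}$ have $q$ zero main diagonal blocks, of orders $d_1,\dots,d_q$, and let $f\in\mathbb F[z]$ be monic of degree $d$. If $\mathbb F=\mathbb R$, let $\nu$ be the number of odd $d_i$, and assume one of the following:*

- *$\nu\le1$;*
- *every $d_i\ge4q(3q+1)$, and $f$ has at least $\nu$ real zeros, counted with multiplicity.*

*Then there is a block diagonal $X\in\mathbb F^{d\times d}$ with*
$$\chi(B+X)=f,\qquad\|X\|\le c_q\big(\|B\|+\rho(f)\big).$$

The example $B=0$ shows that $\nu$ real zeros are necessary over $\mathbb R$. In particular, every real $f$ is attainable for every real $B$ if and only if $\nu\le1$. The next statement follows from Theorem 3.1, Lemma 2.1 and $\|B\|\le2\|K\|$.

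**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, the least norm of a matrix with off-diagonal part $B$ and characteristic polynomial $f$ lies between $\frac13(\|B\|+\rho(f))$ and $(c_q+1)(\|B\|+\rho(f))$. Every $K\in\mathbb F^{d\times d}$ with off-diagonal part $B$ has a block diagonal perturbation $\Delta$ over $\mathbb F$ with*
$$\chi(K+\Delta)=f,\qquad\|\Delta\|\le(2c_q+1)\big(\|K\|+\rho(f)\big).$$

Here is the idea of the proof. Each large block is split into a long weighted shift and a part of bounded order. The shifts have very different weights. This allows their coupling to be made triangular by the usual equations for a perturbed invariant subspace [15], except in a bounded number of rows.

Those rows must be cancelled exactly. The difficulty is that the coupling available to cancel them may be arbitrarily small or ill-conditioned. We therefore let the bounded parts relay signals between blocks, as is done in decentralized control [5], and position them so that certain determinants are nearly maximal. As in the maximal volume principle [8], Cramer's rule then bounds the required correction. A bounded number of eigenvalues remain, and they are placed last.

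### 3.1. Reductions and auxiliary matrices

For $q=1$ a normal matrix $X$ will do, so let $q\ge2$. By scaling, it suffices to find $\varepsilon>0$ and a bound on $\|X\|$, both depending only on $q$, that work whenever $\|B\|\le\varepsilon$ and $\rho(f)\le1$.

Call $B$ *generic* if every minor with its columns in one block and its rows outside that block is nonzero. Generic matrices are dense, and a bounded sequence of solutions $X$ has a convergent subsequence. So we may assume that $B$ is generic.

We divide the blocks into *small* and *large* ones. Let $n_0$ denote the total order of the small blocks, and put
$$k=2(n_0+q),\qquad w=3k+2.$$
Start with no small blocks. While some remaining block has order less than $2qw+2n_0$, declare it small and update $n_0,k,w$. This takes at most $q$ steps, so the final $n_0$ is bounded in terms of $q$. Number the large blocks $1,\dots,h$. They satisfy
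$$d_l\ge2qw+2n_0\qquad(l\le h).\tag{3}$$
Let $H_0$ be the sum of the small blocks. For given $q$ there are only finitely many possibilities for $h$ and the orders of the small blocks. Our constants may therefore depend on these data.

If every $d_i\ge4q(3q+1)$, there are no small blocks. So in both real cases at most one small block has odd order. Since $w$ is even, we can factor over $\mathbb F$:
$$f=f_0f_1\cdots f_h,\qquad\deg f_0=hw+n_0,\qquad\deg f_l=d_l-w\quad(1\le l\le h).\tag{4}$$
Indeed, over $\mathbb R$ exactly $\nu$ of these degrees are odd. Each factor of odd degree receives one real zero, and the rest of $f$ is a product of real quadratics.

For a square matrix $M$ and unit vectors $e,\sigma$, put
$$L(M,e,\sigma;z)=(zI-M)(I-ee^*)+\sigma e^*.$$
A pair $(Y,e)$ is *observable* if the rows $e^*,e^*Y,e^*Y^2,\dots$ span all row vectors.

**Lemma 3.3.** *Let $g\in\mathbb F[z]$ be monic of degree $m\ge 1$ with $\rho(g)\le1$, and let $r\ge1$. Let $s$ and $v$ be the first and last standard basis vectors of $\mathbb F^m$. There is $T\in\mathbb F^{m\times m}$ with $\chi(T)=g$, $\|T\|\le r+2$, and*
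$$\|L(T,v,s;z)^{-1}-vs^*\|\le3(|z|+2)/r\qquad\text{whenever }|z|+2\le r/2.$$

*Proof.* Let $J$ be the lower shift and put $T=rJ+T_0$. Over $\mathbb C$, let $T_0$ be diagonal, carrying the zeros of $g$. Over $\mathbb R$, represent a pair of zeros $x\pm\mathrm iy$ by the diagonal block $\begin{bmatrix}x&-y^2/r\\0&x\end{bmatrix}$ of $T_0$. In both cases $\chi(T)=g$ and $\|T_0\|\le2$.

The inverse of $sv^*-rJ$ is $vs^*-J^*/r$, which has norm $1$. Hence
$$L(T,v,s;z)^{-1}=(vs^*-J^*/r)\big(I-(zI-T_0)J^*/r\big)^{-1},$$
and the Neumann series gives the bound. ∎

The next lemma provides the relay.

**Lemma 3.4.** *Let $\sigma,e\in\mathbb R^w$ and $P,U\in\mathbb R^{w\times k}$ be such that $[\sigma,e,P,U]$ has orthonormal columns. For all $\delta,r>0$ there is $Y\in\mathbb R^{w\times w}$ such that $(Y,e)$ is observable and*
$$\|L(Y,e,\sigma;z)^{-1}-(UP^*+e\sigma^*)\|\le\delta\qquad(|z|\le r).$$

*Proof.* Put $\Pi=I-ee^*$. For an invertible real $\Gamma$ with $\Gamma\sigma=e$, let $Y=-\Gamma^{-1}\Pi$. Then
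$$L(Y,e,\sigma;z)=\Gamma^{-1}(I+z\Gamma\Pi).$$
The matrix $\Gamma_0=UP^*+e\sigma^*$ satisfies $\Gamma_0\sigma=e$, $\Gamma_0\Pi=\Gamma_0$ and $\Gamma_0^2=0$. Thus $(I+z\Gamma_0\Pi)^{-1}\Gamma_0=\Gamma_0$ for all $z$. By compactness of the disc, the estimate holds when $\Gamma$ is close enough to $\Gamma_0$.

On the affine space $\{\Gamma:\Gamma\sigma=e\}$, invertibility and observability amount to the nonvanishing of a polynomial. Both hold when $\Gamma$ permutes cyclically an orthonormal basis containing $\sigma$ and $e$. So both hold on a dense set. ∎

The last lemma of this subsection will only be used in bounded dimension. Its proof uses topological degree, in the spirit of [1].

**Lemma 3.5.** *Let $(Y_l,e_l)$, $1\le l\le q$, be observable pairs over $\mathbb F$, of total order $n$. If $\mathbb F=\mathbb R$, assume that at most one has odd order. There are $\varepsilon_0,c_0>0$ with the following property. For every $E\in\mathbb F^{n\times n}$ with $\|E\|\le\varepsilon_0$, and every monic $g\in\mathbb F[z]$ of degree $n$ with $\rho(g)\le1$, there are vectors $y_l$ over $\mathbb F$ with $\|y_l\|\le c_0$ and*
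$$\chi\Big(E+\bigoplus_l(Y_l+y_le_l^*)\Big)=g.$$

*Proof.* Call the left side $\theta_E(y)$. By observability, $y_l\mapsto\chi(Y_l+y_le_l^*)$ is an affine bijection onto the monic polynomials of the corresponding degree. So, up to an affine change of variables, $\theta_0$ is the multiplication map $(g_1,\dots,g_q)\mapsto g_1\cdots g_q$.

This map is proper. Its Jacobian is the product of resultants $\prod_{i<j}\operatorname{Res}(g_i,g_j)$, up to a fixed sign. Over $\mathbb C$ its degree is positive. Over $\mathbb R$, consider a target with simple zeros, at most one of them real. It has a preimage. At each preimage all the resultants are positive, since in each pair one polynomial has only nonreal zeros. So the degree is again nonzero.

The admitted polynomials $g$ form a compact set. Choose a ball containing its $\theta_0$-preimage in the interior. The image of the boundary sphere has positive distance from that set, and $\theta_E\to\theta_0$ uniformly on the ball as $E\to0$. Hence, for small $E$, the degree of $\theta_E$ on the ball is nonzero at every such $g$. ∎

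On each small block, let $Y_l$ be the lower shift and $e_l$ the last basis vector. If $h=0$, Lemma 3.5 with $E=B$ finishes the proof. From now on $h\ge1$.

### 3.2. Choice of the frames

Put $k_j=n_0+h+j-2$ for $1\le j\le h$, so that $1\le k_j\le k$. A *frame* in the large block $H_l$ is a matrix
$$F_l=[\sigma_l,\ s_l,\ P_l,\ U_l,\ C_l]$$
with columns in $H_l$, whose five parts have $1,1,k,k,k_l$ columns. It has at most $w$ columns in total.

Given frames $F_1,\dots,F_h$, put $P=[P_1,\dots,P_h]$, $U=[U_1,\dots,U_h]$ and $G_0=UP^*$. Let $\Sigma_j$ be the $d\times k_j$ matrix whose columns are
$$\text{the standard basis of }H_0,\qquad\sigma_l\ \ (l\le h,\ l\ne j),\qquad s_i\ \ (i<j).\tag{5}$$

A triple $(\Sigma,G,C)$ of complex matrices, each of norm at most $2$, is *$j$-admissible* if:

- $\Sigma$ is $d\times k_j$, its first $n_0$ columns are those in (5), and each other column lies in the same block as the corresponding vector in (5);
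- $G$ is block diagonal and vanishes on $H_0$;
- $C$ is $d\times k_j$, with columns in $H_j$.

This notion does not depend on the frames. For $\|B\|\le1/8$ define
$$\varphi_B(\Sigma,G,C)=\det\big(\Sigma^*(I-BG)^{-1}BC\big).$$

**Lemma 3.6.** *There is $\kappa\ge1$, depending only on $q$ and $k$, with the following property. For every generic $B$ with $\|B\|\le1/8$ there are frames over $\mathbb F$, with orthonormal columns, such that for every $j$ the number $\varphi_j=\varphi_B(\Sigma_j,G_0,C_j)$ is nonzero and*
$$|\varphi_B(\Sigma,G,C)|\le\kappa|\varphi_j|\qquad\text{for all $j$-admissible triples.}\tag{6}$$

*Proof. Step 1: reduction to bounded rank.* Let $(\Sigma,G,C)$ be $j$-admissible. The matrix $y=(I-BG)^{-1}BC$ is the unique solution of $y=BC+BGy$, and has at most $k$ columns. Choose $P_l$ with $k$ orthonormal columns whose span contains the $H_l$-components of the columns of $y$. Put $U_l=GP_l$. Then $UP^*y=Gy$, so replacing $G$ by $UP^*$ changes neither $y$ nor $\varphi_B$.

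*Step 2: polynomials of bounded degree.* For a family $F=(F_l)$ of complex frames, let $|F|$ be the largest norm of a part of a frame. Define
$$p_j(F)=\det\begin{bmatrix}\Sigma_j^TBC_j&\Sigma_j^TBU\\-P^TBC_j&I-P^TBU\end{bmatrix}=\det(I-P^TBU)\,\varphi_B(\overline{\Sigma_j},UP^T,C_j).$$
The second expression follows by taking a Schur complement, and is valid for $|F|\le2$. The first shows that $p_j$ is a polynomial of degree at most $2(q+1)k$.

For $|F|\le2$ we have $\|P^TBU\|\le1/2$, so
$$2^{-qk}\le|\det(I-P^TBU)|\le2^{qk}.$$
Let $F^{(j)}$ maximize $|p_j|$ on $|F|\le2$. By Step 1, $|\varphi_B|\le2^{qk}|p_j(F^{(j)})|$ on all $j$-admissible triples. This maximum is positive. Indeed, if $G=0$ and $\Sigma,C$ consist of distinct standard basis vectors, then $\varphi_B$ is one of the minors assumed nonzero.

*Step 3: one choice for all $j$.* For $\tau\in\mathbb C^{2h}$ put
$$F(\tau)=\sum_{j=1}^h\big(\tau_j\operatorname{Re}F^{(j)}+\tau_{h+j}\operatorname{Im}F^{(j)}\big).$$
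The maximum of $|p_j(F(\tau))|$ on the unit polydisc is at least $|p_j(F^{(j)})|$. Dividing $p_j(F(\tau))$ by this maximum gives a polynomial $g_j(\tau)$ of supremum norm $1$ on the polydisc.

The $h$-tuples of such polynomials, in $2h$ variables and of degree at most $2(q+1)k$, form a compact set. On it, the maximum of $|g_1\cdots g_h|$ over the real cube $|\tau_i|\le1/(12q)$ is continuous and positive. It is therefore at least some $c=c(q,k)>0$. At a maximizing point of the cube, every $|g_j|\ge c$.

At that point $F=F(\tau)$ is real and $|F|\le1/3$, so $\|F_l\|\le1$. These frames satisfy (6) with $\kappa=4^{qk}/c$.

*Step 4: orthonormal columns.* We use a dilation as in [10]. For $l=1,\dots,h$ in turn, replace $F_l$ by
$$F_l+O_l(I-F_l^*F_l)^{1/2}.$$
Here $O_l$ has orthonormal columns in $H_l$, chosen orthogonal to

- the columns of $F_l$;
- the columns of $BF_i$ and $B^*F_i$, for the current frames $F_i$ with $i\ne l$;
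- the spaces $BH_0$ and $B^*H_0$.

These are at most $w+2(q-1)w+2n_0$ linear conditions, so (3) leaves enough room. The new frame has orthonormal columns.

Since the diagonal blocks of $B$ vanish, no product $x^*Bx'$ has changed, where $x$ and $x'$ are columns of frames or vectors of $H_0$. By the Schur complement formula, each $\varphi_j$ depends only on these products. ∎

Fix these frames. Let $\Pi'$ be the orthogonal projector onto the span of $H_0$ and the columns of all $\sigma_l,s_l,P_l$. Let $\Pi''$ be the orthogonal projector onto the span of the columns of all $U_l,C_l$. For $0\le t\le1$ put
$$\Pi'_t=\Pi'+t(I-\Pi'),\qquad\Pi''_t=\Pi''+t(I-\Pi''),\qquad B_t=\Pi_t'B\,\Pi_t''.$$
Then $B_1=B$, $\|B_t\|\le\|B\|$, and
$$\varphi_{B_t}(\Sigma,G,C)=\varphi_B(\Pi_t'\Sigma,\ \Pi_t''G\,\Pi_t',\ \Pi_t''C).$$
This substitution preserves admissibility and fixes $(\Sigma_j,G_0,C_j)$. So (6) holds for every $B_t$, with the same $\varphi_j$.

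**Lemma 3.7.** *Let $(\Sigma,G,C_j)$ be $j$-admissible, with $\|\Sigma-\Sigma_j\|\le1/(4\kappa)$ and $\|G-G_0\|\le1/(4\kappa)$. Put $\Phi=\Sigma^*(I-B_tG)^{-1}B_t$, $D=\Phi C_j$ and $\kappa_1=2\kappa\sqrt k$. Then*
$$|\det D-\varphi_j|\le\tfrac12|\varphi_j|,\qquad\|D^{-1}\Phi x\|\le\kappa_1\|x\|\quad(x\in H_j).$$

*Proof.* The function
$$\zeta\mapsto\varphi_{B_t}\big(\Sigma_j+\bar\zeta(\Sigma-\Sigma_j),\ G_0+\zeta(G-G_0),\ C_j\big)$$
is holomorphic and bounded by $\kappa|\varphi_j|$ on $|\zeta|\le4\kappa$. The Schwarz lemma gives the first bound.

Let $x\in H_j$ be a unit vector. By Cramer's rule, each entry of $D^{-1}\Phi x$ equals $\varphi_{B_t}(\Sigma,G,C)/\det D$, where $C$ is $C_j$ with one column replaced by $x$. By (6), its modulus is at most $2\kappa$. ∎

### 3.3. Construction of the perturbation

**Constants.** Put
$$\alpha=9\kappa_1,\qquad\gamma=1+\alpha,\qquad\delta=\frac1{8\kappa\gamma^2},\qquad\beta=\frac{\delta}{3q},\qquad r_j=(9/\delta)^{h+1-j}.$$
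Take $Y$ from Lemma 3.4, with this $\delta$ and $r=2r_1$. Take $\varepsilon_0,c_0$ from Lemma 3.5, applied to $h$ copies of $(Y,e)$ and the pairs chosen on the small blocks. Finally, put
$$\varepsilon=\gamma^{-2}\min\{\beta/64,\ \varepsilon_0/2\}.$$
None of these choices depends on $B$, on $f$, or on the orders of the large blocks. Assume that $\|B\|\le\varepsilon$.

**The unperturbed matrix.** In each large block choose a $w$-dimensional subspace $W_l$ that is orthogonal to $s_l$ and contains the other columns of $F_l$. Choose a unit vector $e_l\in W_l$ orthogonal to those columns. Let $Y_l$ be the copy of $Y$ on $W_l$ under an isometry taking $\sigma,e,P,U$ to $\sigma_l,e_l,P_l,U_l$.

Put $V_l=H_l\ominus W_l$, and let $\iota_l:V_l\to\mathbb F^d$ be the inclusion. Choose an orthonormal basis of $V_l$ starting with $s_l$, and call its last vector $v_l$. In this basis let $T_l$ be given by Lemma 3.3, with $g=f_l$ and $r=r_l$. On the small blocks put $W_l=H_l$. Define
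$$V=\bigoplus_{l\le h}V_l,\qquad W=\bigoplus_{l\le q}W_l,\qquad Z=\bigoplus_{l\le h}T_l\oplus\bigoplus_{l\le q}Y_l.$$
Note that $B_0$ vanishes on $V$.

Let $E_j$ be the matrix (5) with $e_l$ in place of $\sigma_l$ and $v_i$ in place of $s_i$. Put
$$\Pi_j=I-E_jE_j^*-e_je_j^*,\qquad L_j(M;z)=(zI-M)\Pi_j+\Sigma_jE_j^*+\sigma_je_j^*.$$
The matrix $L_j(Z;z)$ is the direct sum of

- the identity on $H_0$;
- $L(Y_l,e_l,\sigma_l;z)$ on $W_l$, for $l\le h$;
- $L(T_i,v_i,s_i;z)$ on $V_i$, for $i<j$;
- $zI-T_i$ on $V_i$, for $i\ge j$.

By Lemmas 3.3 and 3.4, the summands of the first three kinds are invertible on the disc $|z|\le2r_j$. On its boundary, the inverse $R_0(z)=L_j(Z;z)^{-1}$ exists, and
$$\|(zI-T_i)^{-1}\|\le2/r_j\le\delta\quad(i\ge j),\qquad\|R_0(z)-(G_0+E_j\Sigma_j^*+e_j\sigma_j^*)\|\le\delta.\tag{7}$$
In particular $\|R_0\|\le1+\delta$ there.

Below, real spaces are complexified whenever $z$ occurs. For fixed $j$, the symbol $\oint$ means $\frac1{2\pi\mathrm i}\int_{|z|=2r_j}\cdots\,dz$. For any continuous matrix function $A(z)$ on this circle, (7) gives
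$$\oint(zI-T_j)^{-1}=I,\qquad\Big\|\oint A(z)(zI-T_j)^{-1}\Big\|\le4\max\|A(z)\|.\tag{8}$$

**The equations.** Let $\mathcal U_j$ be the set of vectors in $\bigoplus_{l\le h,\,l\ne j}W_l\oplus\bigoplus_{i<j}V_i$ that are annihilated by $E_j^*$. Let $V_{>j}=\bigoplus_{i>j}V_i$. Then
$$\mathbb F^d=\mathcal U_j\oplus H_j\oplus V_{>j}\oplus\operatorname{ran}E_j.\tag{9}$$
The unknowns are linear maps
$$\Theta_j:V_j\to\mathcal U_j,\qquad\Xi_j:V_j\to H_j,\qquad N_j:V_j\to V_{>j},\qquad a_j:V_j\to\mathbb F^{k_j}.$$
Let $\xi$ be the largest norm among all $\Theta_j,\Xi_j,N_j$, and let $|a|=\max_j\|a_j\|$. We work in the convex body
$$\mathcal D=\{\xi\le\beta,\ |a|\le\alpha\}.$$
Put
$$\Theta=\sum_j\Theta_j\iota_j^*,\qquad\Xi=\sum_j\Xi_j\iota_j^*,\qquad Q=I+\sum_jC_ja_j\iota_j^*.$$
Both $\Xi$ and $Q$ are block diagonal. The orthogonality built into the frames and the spaces $V_j$ gives $(Q-I)^2=0$ and
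$$\|Q^{\pm1}\|\le\gamma,\qquad QC_j=C_j,\qquad QG_0Q^{-1}=G_0,\qquad\Sigma_j^*Q^{-1}=\Sigma_j^*.\tag{10}$$

With $\widetilde B=Q^{-1}B_tQ$ and $M=Z+\Xi+\widetilde B$, consider the polynomial system
$$M(\iota_j+\Theta_j)=(\iota_j+\Theta_j)T_j+(I+\Theta)N_j,\qquad j=1,\dots,h.\tag{11}$$
By (9), it has as many scalar equations as unknowns. Setting $\Psi_j=(Z\Theta_j-\Theta_jT_j)+\Xi_j-N_j$, we can rewrite it as
$$\Psi_j=\Theta N_j-\Xi\Theta_j-\widetilde B(\iota_j+\Theta_j).\tag{12}$$

In $\mathcal D$ we have $\|\Theta\|\le q\beta<1/2$, so $I+\Theta$ is invertible. At a solution, the subspace
$$\mathcal S_j=(I+\Theta)(V_j\oplus\dots\oplus V_h)$$
is invariant under $M$. The restriction of $M$ to it is block triangular, with characteristic polynomial $f_j\cdots f_h$. By the definition of the spaces $\mathcal U_l$, both $E_j^*$ and $e_j^*$ vanish on $\mathcal S_j$.

We show next that no solution lies on the boundary of $\mathcal D$.

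**Lemma 3.8.** *For all values of the unknowns, $\xi\le8\max_j\|\Psi_j\|$. At a solution in $\mathcal D$,*
$$\xi\le16\max_j\|\widetilde B\iota_j\|\le\beta/4.\tag{13}$$

*Proof.* The three summands of $\Psi_j$ have mutually orthogonal ranges, so each has norm at most $\|\Psi_j\|$. Since $L_j(Z;z)\Theta_j=(zI-Z)\Theta_j$, we have
$$\Theta_j(zI-T_j)^{-1}=R_0\Theta_j-R_0(Z\Theta_j-\Theta_jT_j)(zI-T_j)^{-1}.$$
The function $R_0(z)\Theta_j$ is holomorphic on the disc $|z|\le2r_j$. Integrating and using (8) gives $\|\Theta_j\|\le8\|\Psi_j\|$.

At a solution, (12) now yields
$$\xi\le8\big((q+1)\beta+\gamma^2\varepsilon\big)\xi+8\max_j\|\widetilde B\iota_j\|.$$
The coefficient of $\xi$ on the right is less than $1/2$, and $\|\widetilde B\|\le\gamma^2\varepsilon\le\beta/64$. ∎

To estimate $a_j$, fix $j$ and a point of $\mathcal D$. On the circle $|z|=2r_j$, define
$$R=L_j(Z+\Xi;z)^{-1},\qquad G=\Pi_jR,\qquad\Omega=E_j^*L_j(M;z)^{-1}.$$
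These inverses exist by (7) and the Neumann series. Moreover $\|R\|\le2$ and $\|R-R_0\|\le3\beta\le\delta$.

The matrix $R$ is block diagonal and is the identity on $H_0$. By (7) and (10), the matrices
$$\widehat\Sigma^*=E_j^*RQ^{-1},\qquad\widehat G=QGQ^{-1}$$
lie within $2\delta\gamma^2=1/(4\kappa)$ of $\Sigma_j^*$ and $G_0$ respectively. So Lemma 3.7 applies at every point of the circle to
$$\Phi(z)=\widehat\Sigma^*(I-B_t\widehat G)^{-1}B_t,\qquad D(z)=\Phi(z)C_j.$$

From $L_j(M;z)=(I-\widetilde BG)R^{-1}$ we get $\Omega\widetilde B=\Phi Q$ and $\Omega=E_j^*R+\Omega\widetilde BG$. The columns of $E_j$ are orthogonal to $H_j$. Therefore
$$D=\Omega\widetilde BC_j,\qquad\Omega x=\Phi QGx\quad(x\in H_j).\tag{14}$$

**Lemma 3.9.** *At a solution of (11) in $\mathcal D$, the functions $\Omega$ and $D^{-1}$ extend holomorphically to the disc $|z|\le2r_j$.*

*Proof.* On the circle,
$$L_j(M;z)=\big(I-(\Xi+\widetilde B)\Pi_jR_0\big)L_j(Z;z),\qquad\|(\Xi+\widetilde B)\Pi_jR_0\|<1.$$
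By the argument principle, $\det L_j(M;z)$ has as many zeros in the disc as $\det L_j(Z;z)$. That number is $\sum_{i\ge j}\dim V_i$.

On $\mathcal S_j$ the matrix $L_j(M;z)$ acts as $zI-M$. So it leaves $\mathcal S_j$ invariant, and its restriction has determinant $f_j\cdots f_h$. This accounts for all the zeros in the disc. The map induced by $L_j(M;z)$ on $\mathbb C^d/\mathcal S_j$ is therefore invertible throughout the disc. Since $E_j^*$ factors through this quotient, $\Omega$ is holomorphic there.

By (14), $D$ is holomorphic on the disc too. The bound $|\det D-\varphi_j|\le|\varphi_j|/2$ extends from the circle to the disc by the maximum principle. Hence $D$ is invertible there. ∎

**Lemma 3.10.** *Every solution of (11) in $\mathcal D$ satisfies $|a|\le8\kappa_1<\alpha$. If $t=0$, it also satisfies $|a|\le8\kappa_1\gamma\xi$.*

*Proof.* We have $L_j(Z+\Xi;z)\iota_j=\iota_j(zI-T_j)-\Xi_j$, and hence
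$$G\iota_j=(\iota_j+G\Xi_j)(zI-T_j)^{-1}.$$
Using (14) and $Q\iota_j=\iota_j+C_ja_j$, we obtain
$$D^{-1}\Omega\iota_j=\big[a_j+D^{-1}\Phi(\iota_j+QG\Xi_j)\big](zI-T_j)^{-1}.$$
By Lemma 3.9, the integral of the left side is zero. Thus
$$a_j=-\oint D^{-1}\Phi\,(\iota_j+QG\Xi_j)(zI-T_j)^{-1}.$$
The range of $\iota_j+QG\Xi_j$ lies in $H_j$. So Lemma 3.7 and (8) give
$$\|a_j\|\le4\kappa_1(1+2\gamma\xi)\le8\kappa_1.$$
If $t=0$, then $\Phi\iota_j=0$ because $B_0\iota_j=0$, and the first term in this bound disappears. ∎

**Lemma 3.11.** *For $t=1$, system (11) has a solution over $\mathbb F$ in $\mathcal D$.*

*Proof.* By Lemmas 3.8 and 3.10, there is no solution on the boundary of $\mathcal D$ for any $t\in[0,1]$. So the Brouwer degree of the system on $\mathcal D$ is independent of $t$. We show that for $t=0$ there is exactly one solution and that it is nondegenerate. The degree is then $\pm1$.

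Let $t=0$. The origin is a solution, since $B_0$ vanishes on $V$. At any solution, $\widetilde B\iota_j=Q^{-1}B_0C_ja_j$, so (13) gives $\xi\le16\gamma\varepsilon|a|$. By Lemma 3.10,
$$|a|\le128\kappa_1\gamma^2\varepsilon|a|\le2\kappa_1\beta|a|.$$
Since $2\kappa_1\beta<1$, we get $|a|=\xi=0$.

By (12), the linearization at the origin is
$$\Psi_j+B_0(C_ja_j+\Theta_j)=0,\qquad j=1,\dots,h.\tag{15}$$
Consider a solution of (15). The first assertion of Lemma 3.8 gives $\xi\le8\varepsilon(|a|+\xi)$, so $\xi\le16\varepsilon|a|$.

Take $\Omega,\Phi,D,G$ at the origin, where $M=Z+B_0$ and $Q=I$. Equation (15) says that
$$L_j(M;z)\Theta_j=\Theta_j(zI-T_j)+\Xi_j-N_j+B_0C_ja_j.$$
Apply $\Omega$ to both sides. The left side becomes $E_j^*\Theta_j=0$. Also $\Omega N_j=0$, because $L_j(M;z)\iota_l=\iota_l(zI-T_l)$ and $E_j^*\iota_l=0$ for $l>j$. Using (14), we find
$$-D^{-1}\Omega\Theta_j=(a_j+D^{-1}\Phi G\Xi_j)(zI-T_j)^{-1}.$$
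The left side is holomorphic on the disc by Lemma 3.9. Integration gives
$$|a|\le8\kappa_1\xi\le128\kappa_1\varepsilon|a|.$$
Again $|a|=\xi=0$, so the linearization is invertible. ∎

It remains to place the zeros of $f_0$.

*Proof of Theorem 3.1.* Take the solution from Lemma 3.11. Let $\pi_V,\pi_W$ be the orthogonal projectors onto $V$ and $W$. Since $\|\Theta\|<1/2$, the subspace $\mathcal S_1=(I+\Theta)V$ is the graph of a map $S:V\to W$ with $\|S\|\le1$. It is orthogonal to $e_1,\dots,e_q$.

For $y_l\in W_l$, put
$$M'=M+\sum_{l=1}^qy_le_l^*.$$
This matrix agrees with $M$ on $\mathcal S_1$, where its characteristic polynomial is $f_1\cdots f_h$.

The map $\pi_W-S\pi_V$ has kernel $\mathcal S_1$ and is the identity on $W$. It identifies $\mathbb F^d/\mathcal S_1$ with $W$. Since $\Xi$ vanishes on $W$, the map induced by $M'$ on this quotient is
$$\bigoplus_{l=1}^q(Y_l+y_le_l^*)+E,\qquad E=(\pi_W-S\pi_V)\widetilde B|_W.$$
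The matrix $E$ does not depend on the $y_l$, and $\|E\|\le2\gamma^2\varepsilon\le\varepsilon_0$. By Lemma 3.5, we can choose $y_l$ with $\|y_l\|\le c_0$ so that the induced map has characteristic polynomial $f_0$. Then $\chi(M')=f$ by (4).

Finally, define
$$X=Q\Big(Z+\Xi+\sum_ly_le_l^*\Big)Q^{-1}.$$
This matrix is block diagonal over $\mathbb F$, and $B+X=QM'Q^{-1}$. Hence $\chi(B+X)=f$. Moreover,
$$\|X\|\le\gamma^2\big(r_1+3+\|Y\|+c_0\big).$$
This bound and $\varepsilon$ depend only on $q$, $h$ and the orders of the small blocks. The reductions of Subsection 3.1 complete the proof. ∎

## 4. Keeping one main diagonal block fixed

Theorem 3.1 lets every main diagonal block change. Suppose now that $K$ has a further block $A_{00}$, of any order, that must stay fixed. The next result shows that, in the worst case, all the free blocks together can then prescribe no more eigenvalues than the largest one can alone.

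**Theorem 4.1.** *Fix $d_1\ge\dots\ge d_q\ge1$ and a set $\Lambda=\{\lambda_1,\dots,\lambda_k\}$ of distinct complex numbers. The following are equivalent.*

1. *For every complex $K$ with main diagonal blocks $A_{00},A_{11},\dots,A_{qq}$, where $A_{ii}$ has order $d_i$ for $i\ge1$ and $A_{00}$ has arbitrary order and no eigenvalue in $\Lambda$, some complex perturbation of $A_{11},\dots,A_{qq}$ puts $\Lambda$ in the spectrum.*
2. *$k\le d_1$.*

*Proof.* Let $M_s$ be the Schur complement of $A_{00}-\lambda_sI$ in $K-\lambda_sI$. We need a block diagonal $\Delta=\Delta_1\oplus\dots\oplus\Delta_q$ that makes every $M_s+\Delta$ singular.

Suppose $k\le d_1$. For $i\ge2$ take $\Delta_i=\tau I$, with $\tau$ so large that the principal submatrix of each $M_s+\Delta$ on blocks $2,\dots,q$ is invertible. Its Schur complement has the form $M_s'+\Delta_1$. For $s\le k$, let the $s$th column of $\Delta_1$ be minus the $s$th column of $M_s'$. Then every $M_s'+\Delta_1$ is singular.

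Suppose $k>d_1$. Index the free coordinates by pairs $(l,a)$ with $a\le d_l$. For $a\le d_1$, let $l_a$ be the largest $l$ with $a\le d_l$. Let $S_0$ send the basis vector $(l,a)$ to $(l+1,a)$ for $l<l_a$, and let $S_1$ send $(l_a,a)$ to $(1,a)$. Both matrices vanish on the other basis vectors.

For any block diagonal $\Delta$, the polynomial
$$p(x)=\det(\Delta+S_0+xS_1)$$
has degree at most $d_1$. Up to sign, its coefficient of $x^{d_1}$ is the minor of $\Delta+S_0$ obtained by deleting the rows $(1,a)$ and the columns $(l_a,a)$. This submatrix is block triangular with identity diagonal blocks. So $p$ has degree exactly $d_1$ and cannot vanish at all of $1,\dots,k$.

It remains to find $K$ with $M_s=S_0+sS_1$. Choose distinct $\mu_1,\dots,\mu_k\notin\Lambda$ and put
$$K=\begin{bmatrix}\mu_1I&&&I\\&\ddots&&\vdots\\&&\mu_kI&I\\R_1&\cdots&R_k&0\end{bmatrix},$$
where the southeast zero matrix contains the free blocks. Then
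$$M_s=-\lambda_sI+\sum_{r=1}^k\frac{R_r}{\lambda_s-\mu_r}.$$
The Cauchy matrix $[1/(\lambda_s-\mu_r)]$ is invertible, so the $R_r$ can be chosen to give the required values. ∎

## 5. An application and an example

*Dynamic systems.* Consider $q$ coupled subsystems
$$x_i(n+1)=\sum_jA_{ij}x_j(n)+u_i(n),$$
in which each controller sees only its own state, so that $u_i=\Delta_ix_i$. Corollary 3.2 with $f=z^d$ gives gains of norm at most $(2c_q+1)\|K\|$ that bring every initial state to rest in finitely many steps. The bound does not depend on the number of states in a subsystem. For real $K$, the gains can be real if at most one $d_i$ is odd, or if every $d_i\ge4q(3q+1)$.

The same bound, under the same conditions, gives a Jacobian matrix a zero eigenvalue of any chosen algebraic multiplicity $m\le d$: for $K\neq0$, take $f=z^m(z+\|K\|)^{d-m}$, which at most doubles the bound. This is the algebraic part of the Bogdanov–Takens condition discussed in [6]. The geometric multiplicity is not controlled here.

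*An example.* Let $q=2$ and $d_1=d_2=2m$, and let $J$ be a real orthogonal matrix of order $2m$ with $J^2=-I$. Put
$$B=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad X=\begin{bmatrix}J&0\\0&-J\end{bmatrix}.$$
Then $(B+X)^2=0$ and $\|X\|=1$. By Lemma 2.1, this is an optimal perturbation for every $m$. No real diagonal $X$ makes $B+X$ nilpotent, since $B+X$ would be symmetric and nonzero. So the real case of Theorem 3.1 needs the freedom inside the blocks.

We do not know whether $c_q$ can be chosen independent of $q$. Over $\mathbb C$, this is equivalent to asking whether Friedland's problem always has a diagonal solution of norm at most an absolute constant times $\|K\|+\rho(f)$.
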